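# Tight Finish-Time Bounds for Optimal and Bounded-Suboptimal Multi-Goal Task Assignment and Path Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far ahead a solver must plan for the multi-goal task assignment and path finding (MG-TAPF) problem of Zhong, Li, Koenig, and Ma. We use their model, in which agents on an undirected graph may follow each other and rotate around cycles. For $n$ locations and $\mathcal K$ goal locations in total, they bound the finish times by $O(n^3\mathcal K)$. We prove that every flowtime-optimal solution ends within $O(n\mathcal K)$ timesteps and construct grid maps on which every solution needs $\Omega(n\mathcal K)$. On bridgeless graphs with $m$ agents and at most $K$ goal locations per task, the worst-case time horizon needed to come within a factor $\omega\in[1,m]$ of the optimal flowtime is $\Theta(nK\sqrt{m/\omega})$. The lower bounds require $n$ to be at least a constant multiple of $m$ and already hold for tasks with two goal locations.

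## I. Introduction

Multi-agent path finding (MAPF) [1] models the coordination of warehouse robots and other vehicles that share a map. It asks for collision-free paths that lead each agent to one given goal location.

A warehouse job usually has several stops and can be given to any robot. Zhong et al. [2] capture both features in the MG-TAPF problem. They solve it optimally with CBS-TA-MLA and bounded-suboptimally with ECBS-TA-MLA. To guarantee termination, CBS-TA-MLA discards all search states beyond a time horizon. Their Theorem 3 shows that $O(n^3\mathcal K)$ is a safe horizon.

We ask how far this horizon can be reduced. The answer applies to every solver that truncates time, including reductions to satisfiability and integer programming. A bound on the optimal makespan does not settle it. A flowtime-optimal solution may let many agents finish early, even if they then obstruct the remaining agents for a long time.

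### A. Background and Related Work

**MAPF:** The cubic factor comes from counting individual moves. Kornhauser et al. [3] prove a tight $\Theta(n^3)$ bound for sequential moves, and Nakamigawa and Sakuma [4] study which graphs attain it. Yu and Rus [5] allow rotations. We use their Theorem 7: on a connected, fully occupied graph, every reachable configuration is reachable in $O(n^2)$ timesteps. McManamon and Yu [6] study worst-case makespans with one pre-assigned goal per agent. Our Lemma 8(a) belongs to this line of work, and we claim no priority for it. Exchanging agents at junctions and cycles, and treating long corridors as obstructions, are ideas from [3], [5], [7].

**TAPF:** If every task has one goal location and can be given to any agent, the optimal makespan is $O(n)$ [8]. We show that a second goal location can raise it to $\Omega(mn)$.

**Lifelong MAPF:** On bridgeless graphs, PIBT lets every agent visit its goal within $m$ times the diameter of the graph [9]. Its reachability guarantee has been extended to graphs with bridges and enough empty locations [10]. Our sweeps in Section V need $O(n)$ timesteps to serve one goal of every agent. They bring all agents through one location, as the sequential pebble presentation of [4] does.

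**Flowtime versus makespan:** These objectives cannot always be minimized together [11]. For many scheduling problems, Stein and Wein [12] splice schedules to approximate both within a factor of two. We also use splicing, but Lemma 10 and Theorem 4 rule out any such constant for MG-TAPF.

### B. Contributions

We determine, up to constant factors, the smallest horizon that always leaves a solution of the required quality in the search space.

| Required quality | All graphs | Bridgeless graphs |
|---|---|---|
| Optimal flowtime | $\Theta(n\mathcal K)$ | $\Theta(nK\sqrt m)$ |
| Within a factor $\omega\in[1,m]$ | $\Theta(n\mathcal K)$ | $\Theta(nK\sqrt{m/\omega})$ |

The upper bounds hold for all solvable instances. The lower bounds use grid maps. For the first column, they hold for any task lengths of at least two and $n\ge 2m+24$. For the second, they hold for $K\ge2$ and $n\ge6m+36$. Thus, the horizon of [2] can be improved by a factor of order $n^2$ and, in general, no further.

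## II. Problem Definition

An instance has a simple undirected graph $G=(V,E)$ with $n$ locations, $m$ agents in distinct start locations, and $m$ tasks. Task $j$ is a sequence of $K_j$ goal locations. We merge consecutive repetitions of a goal and write $\mathcal K=\sum_jK_j$ and $K=\max_jK_j$.

In each timestep, every agent waits or traverses an edge. Two agents may neither share a location nor traverse an edge in opposite directions. A *solution* assigns the tasks one-to-one and lets each agent visit its goals in order and then stay in the last one. The *finish time* $T_i$ is the time at which this final stay begins. The *flowtime* is $\sum_iT_i$, and the *makespan* is $\max_iT_i$. A solution is *$\omega$-suboptimal* if its flowtime is at most $\omega F^*$, where $F^*$ is the minimum flowtime.

A *bridge* is an edge on no cycle. A graph is *bridgeless* if it is connected and has no bridge. A *grid map* is an induced subgraph of the four-neighbor grid. All hidden constants are absolute.

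A *configuration* is a placement of the agents, a *hole* is an empty location, and a *schedule* is a collision-free sequence of timesteps. Schedules can be run backward, and their validity depends only on which locations are occupied. Holes may be treated as dummy agents. We use two operations of one timestep each. A *rotation* advances the contents of a cycle by one edge. A *push* advances the contents of a simple path that ends in a hole, which empties its first location.

**Lemma 1.** *In a connected graph with at least $x$ holes, any $x$ prescribed locations can be emptied in $2x$ timesteps.*

*Proof.* Treat all but $x$ holes as dummy agents. Obtain $u_1,\dots,u_x$ by repeatedly deleting a leaf of a spanning tree. For $i=1,\dots,x$, push from $u_i$ to a hole in the connected graph $G-\{u_1,\dots,u_{i-1}\}$. This takes any set of $x$ holes to $\{u_1,\dots,u_x\}$. Run this schedule for the current holes, and then run it backward for the prescribed ones. ∎

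## III. Lower Bound for General Graphs

We first show that a long corridor has low throughput if the regions at its ends are crowded. Consider a graph that consists of regions $A$ and $B$ and a path $c_1,\dots,c_\ell$, called the *corridor*. The only edges between these parts join $c_1$ to $A$ and $c_\ell$ to $B$. A *crossing* is an uninterrupted stay in the corridor that leads from one region to the other.

**Lemma 2.** *If there are $N\ge|A|+|B|-12$ agents, a schedule with $x$ crossings has at least $x\ell/14$ timesteps.*

*Proof.* The *rank* of an agent in the corridor is the number of agents on its $A$-side. It is constant during a crossing. It is at most $|A|$ when the agent is in $c_1$ and at least $N-1-|B|$ when it is in $c_\ell$, which leaves at most 14 values. Agents that are in the corridor together have different ranks, so at most 14 crossings are in progress at any time. Each lasts at least $\ell$ timesteps. ∎

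The grid map $D(r,\ell)$ has two rooms with two columns and $k=\lfloor r/4\rfloor+3$ rows each, joined by a corridor of $\ell$ locations (Figure 1). The rooms have total size $4k$, where $r<4k\le r+12$. A *shuttle instance* has $r$ agents on this map, distinct last goals, and tasks whose goals alternate between the rooms.

```
A A c c c c c c c c c c B B
A A # # # # # # # # # # B B
A A p p p . . . . p p p B B
```

*Figure 1: Rooms A and B, the corridor (c), and obstacles (#). The bottom path, with parked agents (p), is present only in Section V-C.*

**Lemma 3.** *Every shuttle instance is solvable.*

*Proof.* Use Lemma 1 to occupy the last goals, and assign each task to the agent in its last goal. It now suffices to bring any agent to any room location, since each such visit can be undone.

Each room has a Hamiltonian cycle, so rotations move an agent anywhere in its room. If the other room has a hole, rotate the agent and the hole to the two doors and let the agent cross. If the other room is full, the agent's own room has a hole, and we first bring over one agent from the other room. ∎

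**Theorem 1.** *For all $K_1,\dots,K_m\ge2$ and $n\ge2m+24$, there is a solvable instance with these task lengths on a grid map with $n$ locations in which every solution has makespan at least $n\mathcal K/56$.*

*Proof.* Take a shuttle instance with $r=m$ and $\ell=n-4k\ge n/2$. Every assignment requires at least $\sum_j(K_j-1)\ge\mathcal K/2$ crossings. Apply Lemma 2. ∎

## IV. Upper Bound for General Graphs

We build long-range exchanges from local ones and then use them to shorten solutions.

### A. Local Exchanges

An *exchange* is a schedule that swaps two agents and returns all others to their locations. We may prepare an exchange with any schedule, provided that we run this schedule backward afterward.

For distinct agents $\alpha_1,\dots,\alpha_k$, the identity
$$(\alpha_1\,\alpha_k)=(\alpha_1\,\alpha_2)(\alpha_2\,\alpha_3)\cdots(\alpha_{k-1}\,\alpha_k)\cdots(\alpha_2\,\alpha_3)(\alpha_1\,\alpha_2)$$
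gives two rules.

- **Chaining:** Exchanging $\alpha_1$ and $\alpha_k$ takes at most twice the total time of exchanging the consecutive pairs.
- **Sliding:** Suppose one schedule of $t$ timesteps brings the consecutive pairs, in order, to places where each can be exchanged in $O(1)$ timesteps. Then $\alpha_1$ and $\alpha_k$ can be exchanged in $O(t+k)$ timesteps. Run the schedule with all these exchanges inserted, and then run it backward with all but the last.

**Lemma 4.** *If a connected subgraph $R$ contains exactly two agents and has a location of degree at least three in $R$, the agents can be exchanged in $O(|V(R)|)$ timesteps.*

*Proof.* Apply Lemma 1 in $R$ to place the agents in two neighbors of this location. Swap them using a third neighbor. ∎

**Lemma 5.** *Let a connected graph have a hole, a cycle $C$ through $z$, and a neighbor $w\notin C$ of $z$. An agent $\alpha$ in $z$ can be exchanged in $O(1)$ timesteps with*

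*(a) an agent $\beta$ that is next to $z$ along $C$, or*

*(b) an agent in $w$, if some hole is reachable from $C$ without passing $w$.*

*Proof.* Let $z^-,z,z^+$ be consecutive on $C$ in the forward direction. For (a), let $\beta$ be in $z^-$. If $w$ is empty, move $\alpha$ to $w$, move $\beta$ to $z$, rotate forward, move $\alpha$ to $z$, and rotate backward. This is the exchange.

Otherwise, we prepare it as follows. If $C$ has no hole, take a shortest path from $C$ to a hole. Rotate by at most one edge so that neither $\alpha$ nor $\beta$ is in the first location of this path, push along the path, and rotate back. Now $C$ has a hole, and a push along $C-\{z,z^-\}$ empties $z^+$. Rotate backward, move the contents of $w$ to $z$, and rotate forward. Then $w$ is empty, and $\alpha$ and $\beta$ are in their original locations.

For (b), empty $z^+$ in the same way, protecting only $\alpha$ and using a path that avoids $w$. Rotate backward and move the agent in $w$ to $z$. Then (a) applies. ∎

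### B. Long-Range Exchanges

For Lemmas 6 and 7, let $G$ be connected and not a cycle, with $h\ge1$ holes. Root a spanning tree $\mathcal T$ at one of its leaves $o$, and fix a subtree with $h$ locations that contains $o$. A configuration is *standard* if these locations are its holes. Everything below an occupied location is then occupied.

A *loop* is a schedule between standard configurations. Two occupied locations are *equivalent* if some loop takes an agent from one to the other. This is an equivalence relation. We use the following observation.

(†) No agent can enter a fully occupied region that is attached to the rest of the graph by a single edge, since making room would cause an edge collision.

Let $u$ be an occupied location on no cycle, and let $z$ be its nearest proper ancestor whose degree in $G$ is not two. The tree path $z=q_0,q_1,\dots,q_d=u$ is the *stem* of $u$ and consists of bridges. The ancestor $z$ exists because $o$ has degree one whenever its tree edge is a bridge. We call $u$ a *barrier* if $d\ge h$, or if $d=h-1$ and $z$ is on no cycle.

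**Lemma 6.** *Every loop preserves the set of agents strictly below a barrier.*

*Proof.* Let $W$ be the set of locations strictly below the barrier $u$, and let $S$ be the set of agents that initially fill it. Write $W_s=W\cup\{q_s,\dots,q_d\}$. We claim that one of the following holds at all times:

1. $S$ fills $W$.
2. For some $s$, an agent of $S$ is in $q_s$, and the agents in $W_s$ are exactly those of $S$.

Each component of $W$ is attached to $u$ by a single bridge. By (†), case 1 can lead only to case 1 or to case 2 with $s=d$.

In case 2, $W_s$ has $d-s+1$ holes. Hence $s=0$ is possible only if $d=h-1$, $z$ is on no cycle, and all holes are in $W_0$. By (†), the agent in $z$ can then only wait or return to $q_1$. Thus, the agent in $q_s$ always waits, moves along the stem, or steps from $u$ into $W$. The first two actions preserve case 2, since agents cannot pass each other on the stem. After the third, either another agent of $S$ is in $u$ or $S$ fills $W$. This proves the claim.

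At the end of a loop, $W$ is full, so its agents are those of $S$. ∎

**Lemma 7.** *In a standard configuration, the agents in two equivalent locations can be exchanged in $O(n)$ timesteps.*

*Proof.* Let $P$ be the tree path between the two locations $a\ne b$, and let $c$ be its highest location. We cut $P$ into pieces and show how to exchange the end agents of each piece. By chaining, it suffices that these times sum to $O(n)$.

*The top piece.* If $c$ is a hole, let $f$ and $f'$ be the highest occupied locations on the two sides of $P$. Together with the holes, they form a subtree in which $c$ has degree at least three. (Note that $c\neq o$ because $c$ has two children.) Lemma 4 exchanges their agents in $O(n)$ timesteps.

If $c\notin\{a,b\}$ is occupied and on no cycle, let $f$ and $f'$ be its children on $P$. We must have $h\ge2$. Indeed, if $h=1$, an agent that steps from $f$ to $c$ has the only hole behind it and, by (†), can only wait or return. Every loop would then preserve the set of agents in the subtree of $f$, which contains exactly one of $a$ and $b$. We can therefore empty $c$ and its parent by applying Lemma 1 to the locations not strictly below $c$. Lemma 4 then exchanges the agents in $f$ and $f'$, in $O(1)$ timesteps overall.

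In the other cases, there is no top piece. Each remaining edge of $P$ joins an occupied location $u$ to a child $v$ and has one of three types.

*Type 1: $uv$ is not a bridge.* A *thread* is a maximal path, possibly closed, whose inner locations have degree two in $G$. Consecutive Type 1 edges on the same thread form a piece. A shortest cycle through one of these edges contains the thread and has no chord. Since $G$ is not a cycle, an end of the thread has degree at least three and thus a neighbor outside this cycle. Rotate the piece toward this end. Sliding and Lemma 5(a) exchange its end agents in time proportional to the length of the thread.

Each thread contains at most three pieces. The threads that share an edge with $P$ have total length at most $2n$, since there are fewer than $n$ of them and their interiors are disjoint.

*Type 2: $uv$ is a bridge and $u$ is on a cycle.* This edge is a piece by itself. Lemma 5(b) applies with $w=v$.

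*Type 3: $u$ is on no cycle.* Exactly one of $a$ and $b$ is strictly below $u$, so $u$ is not a barrier by Lemma 6. Consecutive Type 3 edges whose upper ends have stems with the same top $z$ form a piece. It has the form $q_k,\dots,q_d,q_{d+1}$ with $k\ge1$, where $q_0,\dots,q_d$ is the stem of its lowest upper end. Let $G_z$ be the component of $G-zq_1$ that contains $z$.

Advance the agents of the piece toward and into $G_z$ by repeatedly pushing from the last one to a hole ahead. Initially, all $h$ holes are ahead, and each push uses one. Consider the pair that starts in $q_{e-1}$ and $q_e$, where $k<e\le d+1$.

- If $z$ is on a cycle, then $e\le h$. After $e-1$ pushes, the pair is in $z$ and $q_1$, and $G_z$ has a hole. Lemma 5(b) applies.
- Otherwise, $e\le h-1$. After $e-2$ pushes, the pair is in $q_1$ and $q_2$, and $G_z$ has at least three holes. In particular, $z$ is not a leaf and so has degree at least three. Lemma 1 in $G_z$ empties $z$ and two of its neighbors. Lemma 4 applies to these five locations.

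Each pair can thus be exchanged in $O(1)$ timesteps, and sliding handles the piece in $O(d)$ timesteps. The stems of different pieces are edge-disjoint paths of $\mathcal T$, so their lengths sum to less than $n$. ∎

**Lemma 8.** *Let $X$ be a configuration of $r$ agents on any graph with at most $n$ locations, and let $Y$ be reachable from $X$. Starting from $X$,*

*(a) $Y$ can be reached in $O(rn)$ timesteps, and*

*(b) any one agent can be brought to its location in $Y$ in $O(n)$ timesteps.*

*Proof.* We treat each component separately.

On a cycle, rotations give (b). For (a), use Lemma 1 to occupy the locations of $Y$. The cyclic order of the agents never changes, so fewer than $r$ cyclic shifts among these locations remain. Each takes at most $n$ timesteps.

If there is no hole, (a) is Theorem 7 of [5]. No agent can traverse a bridge, so its locations in $X$ and $Y$ are joined by a simple path without bridges. Rotating a cycle through each edge of this path gives (b).

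Otherwise, use Lemma 1 to take $X$ and $Y$ to standard configurations $X'$ and $Y'$. These differ by a loop, whose permutation is a product of fewer than $r$ transpositions of equivalent locations. Go from $X$ to $X'$, realize these transpositions by Lemma 7, and run the schedule from $Y$ to $Y'$ backward. This proves (a). For (b), one transposition suffices. ∎

### C. Properties of Optimal Solutions

**Theorem 2.** *Consider a solution that minimizes the flowtime, either overall or for its own assignment. For a time $t$, let $\mathcal K_t$ be the total length of the tasks of the agents with $T_i>t$. The makespan is at most $t+O(n\mathcal K_t)$. In particular, it is $O(n\mathcal K)$.*

*Proof.* Fix an ordered sequence of visiting times for the goals of each agent, ending at its finish time. Suppose that $r\ge1$ agents have $T_i>t$, and let $t'$ be the $\lceil r/2\rceil$-th smallest of their finish times. Let $g$ be the number of goal visits in $(t,t']$.

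The other agents no longer move, so we delete them and their locations. We now replace the part of the solution between $t$ and $t'$. For each of the $g$ visits in order, bring the agent to its goal by Lemma 8(b) and undo these moves. Then reach the old configuration of time $t'$ by Lemma 8(a). This takes $L=O(n(g+r))$ timesteps and yields a solution with the same assignment.

Each of the $r$ finish times increases by at most $L$. At least $r/2$ of them were at least $t'$, and these increase by at most $L-(t'-t)$. Optimality implies
$$0\le rL-\tfrac r2(t'-t),$$
so $t'-t=O(n(g+r))$.

At most $r/2$ agents finish after $t'$. Repeat the argument from $t'$ until none remain. The values of $g$ sum to at most $\mathcal K_t$, and the values of $r$ sum to at most $2\mathcal K_t$. ∎

## V. Extension to Bridgeless Graphs

The example of Theorem 1 relies on bridges. Without them, all agents can be served together. However, finished agents can block cycles, and a good flowtime can force them to do so.

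### A. Serving All Agents Together

**Lemma 9.** *For a bridgeless graph with $n\ge3$ and a location $o$, there is a strongly connected digraph $H$ on $V$ whose directed cycles all contain $o$. For each such cycle, two timesteps advance every agent on it by one arc while all other agents wait.*

*Proof.* Every block of $G$ is 2-connected. Its *base* is its location nearest to $o$. Each $v\ne o$ is a non-base location of exactly one block, its *home*. Blocks with base $o$ have depth zero, and blocks with base $v$ are one level deeper than the home of $v$.

For every edge $st$ of a 2-connected graph, there is an acyclic orientation whose only source is $s$ and whose only sink is $t$ [13]. Orient each block in this way with $s$ as its base, and then reverse $st$. The block becomes strongly connected, and all its directed cycles contain its base.

Split every location $v$ into $v^{\rm in}$ and $v^{\rm out}$. For $v\neq o$, add a *waiting arc* $v^{\rm in}\to v^{\rm out}$. Replace each arc $u\to v$ of a block by $u^{\rm out}\to v^{\rm in}$, except that the base $s$ of this block uses $s^{\rm in}$ as a tail and $s^{\rm out}$ as a head. Each block is now an acyclic network from $s^{\rm in}$ to $s^{\rm out}$. Inserting the blocks in order of depth shows that:

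- the whole network is acyclic;
- every node is on a path from $o^{\rm in}$ to $o^{\rm out}$; and
- every such path contains both copies of a location or neither.

Finally, add the waiting arc $o^{\rm out}\to o^{\rm in}$.

Color $o^{\rm in}$ white. For $v\ne o$, color $v^{\rm out}$ white if its home has even depth, and color $v^{\rm in}$ white otherwise. Color the remaining nodes black. Every arc joins different colors. Let $H$ have an arc $u\to v$ whenever two consecutive arcs lead from the white copy of $u$ to that of $v$.

Then $H$ is strongly connected, and each of its cycles lifts to a path from $o^{\rm in}$ to $o^{\rm out}$ followed by the last waiting arc. The white-to-black arcs of this lift permute the locations that it uses, and so do the black-to-white arcs. Execute these two permutations in turn. There is no edge collision, because each edge has only one direction. ∎

**Lemma 10.** *Every instance with distinct last goals on a bridgeless graph has a solution with makespan at most $14nK$.*

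*Proof.* The case $n=1$ is trivial, so let $n\ge3$. Occupy the last goals within $2n$ timesteps by Lemma 1, and assign each task to the agent in its last goal. Fill the holes with dummy agents.

Take a depth-first search tree of $H$ from $o$, and number the locations $1,\dots,n$ in reverse postorder. Then $o=1$, every arc not entering $o$ increases the number, and every subtree is an interval that starts with its root.

We perform $K$ *sweeps*. When the agent with task $j$ first enters $o$ during sweep $k<K_j$, it starts a *trip* along the tree path to its $k$-th goal. The trip ends on arrival.

A sweep maintains a pointer $p$, initially 1. Each *round* traces a cycle of $H$ from $o$, choosing the arc out of each location $x$ as follows:

1. If the agent in $x$ is on a trip, take its next tree arc.
2. Otherwise, if $x$ is a proper ancestor of $p$, take the tree arc toward $p$.
3. Otherwise, take any arc.

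Advance the agents on this cycle, and increment $p$ if the cycle contains $p$. The sweep ends when $p=n+1$.

An agent whose location is at least $p$ keeps this property until it enters $o$, since the pointer passes a location only when its agent moves. Hence every agent enters $o$ in every completed sweep. At that moment, its previous trip has ended, since no tree arc enters $o$. After $K$ sweeps, all goals before the last have therefore been visited in order.

It remains to bound the number of rounds. If a round misses $p$, some agent on a trip has moved from a proper ancestor of $p$ to a child $y$ whose subtree does not contain $p$. Charge the round to this trip. If $y<p$, the rest of the trip lies in a subtree whose numbers are all less than $p$. If $y>p$, the location of the agent remains at least the pointer for the rest of the trip. In either case, the trip does not use a proper ancestor of the pointer again during this sweep. So it is charged at most once per sweep.

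Each real agent has at most two trips during a sweep. A sweep thus has at most $n+2m\le3n$ rounds, or $6n$ timesteps. Running all sweeps backward returns the agents to their last goals. The total is at most $2n+12nK$. ∎

### B. Upper Bound

**Theorem 3.** *For a solvable instance on a bridgeless graph, every flowtime-optimal solution has makespan $O(nK\sqrt m)$. For every $\omega\in[1,m]$, some $\omega$-suboptimal solution has makespan $O(nK\sqrt{m/\omega})$.*

*Proof.* Assume $F^*>0$. In an optimal solution, at most $F^*/t$ agents finish after time $t$. Theorem 2 with $t=\lceil\sqrt{nKF^*}\rceil$ bounds its makespan by
$$t+O(nKF^*/t)=O\big(\sqrt{nKF^*}\big).$$
Lemma 10 gives $F^*\le14nKm$, which proves the first claim.

If $\omega F^*\ge14nKm$, the solution of Lemma 10 is $\omega$-suboptimal and has makespan $O(nK)$. Otherwise, the displayed bound is $O(nK\sqrt{m/\omega})$. ∎

### C. Matching Example

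**Theorem 4.** *For all $K\ge2$, $\omega\in[1,m]$, and $n\ge6m+36$, there is a solvable instance with $m$ agents and at most $K$ goals per task, on a bridgeless grid map with at most $n$ locations, in which every $\omega$-suboptimal solution has makespan $\Omega(nK\sqrt{m/\omega})$.*

*Proof.* Let $\ell=\lfloor n/3\rfloor\ge2m+12$. For $r\le m$, add to $D(r,\ell)$ a second path of $\ell$ locations between the rooms, called the *bypass* (Figure 1). The resulting map is bridgeless and has at most $3\ell\le n$ locations.

The map $D(r,\ell)$ itself has at most $2\ell$ locations. By Lemma 3 and Theorem 2, a shuttle instance on it with $K$ goals per task has a solution with flowtime at most $c\,r^2K\ell$, for an absolute constant $c\ge1$. Set $x=\sqrt{m/(64c\omega)}$.

If $x<2$, take such a shuttle instance with $r=m$ and add the bypass. Every task needs $(K-1)\ell=\Omega(nK)$ timesteps, which suffices. Otherwise, let $r$ be the largest even integer that is at most $x$, so that $x/2\le r\le m/8$.

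*Construction.* Take a shuttle instance with $r$ tasks of $K$ goals each. Half of them begin in $A$ and half in $B$. Park the other $m-r$ agents in two contiguous groups of nearly equal size at the two ends of the bypass. For each parked agent, add a task whose only goal is its start location. Each group has at least $m/4$ agents. Leaving these agents in place shows that $F^*\le c\,r^2K\ell$.

*The bypass closes early.* Fix an $\omega$-suboptimal solution, with any assignment. By averaging over the tasks of each group, each group has a location that is permanently occupied by one agent from time $\tau$ on, for some
$$\tau\le\frac{\omega c\,r^2K\ell}{m/4}\le\frac{K\ell}{16}.$$
Delete these two locations. The component that contains the corridor consists of the corridor and two regions, each a room extended by part of a group. The number of agents in this component equals the number of last goals in it. Every added location is a last goal, so the two regions still have at most 12 more locations than there are agents. Lemma 2 thus applies from time $\tau$ on.

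*Many crossings remain.* Between any two consecutive goals of a shuttle task, its agent makes a *passage* from one room to the other through the corridor or the bypass. Select one passage for each such pair. Call it *late* if it begins at time $\tau$ or later. Every late passage is a crossing of the corridor. We claim that at least $rK/4$ passages are late.

The $e$-th passage of a task begins no earlier than time $(e-1)\ell$. If $K\ge3$, each shuttle task therefore has at least $K-1-\lceil K/16\rceil\ge K/4$ late passages.

If $K=2$, suppose that two passages in opposite directions both begin before $\tau\le\ell/8$. At time $\tau$, each of the two agents is within distance $\ell/8$ of the room it left. Neither passage uses the bypass, because the permanently occupied location at the far end would block it. So the two agents must pass each other in the corridor, which is impossible. Hence all $r/2=rK/4$ passages in one of the two directions are late.

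By Lemma 2, the makespan is at least $rK\ell/56=\Omega(nK\sqrt{m/\omega})$. ∎

## VI. Conclusion and Future Work

We showed that a horizon of $O(n)$ timesteps per goal preserves every flowtime-optimal MG-TAPF solution. For multi-goal tasks and $n\ge2m+24$, a horizon of this order can be necessary for finding any solution at all. On bridgeless graphs with $K\ge2$ and $n\ge6m+36$, accepting a factor $\omega\le m$ in the flowtime shortens the worst-case horizon by a factor of $\Theta(\sqrt\omega)$.

We have not optimized the constants, which matter in an implementation. Our lower bounds do not cover instances with only single-goal tasks or nearly full maps. Our upper bounds use following and rotations, so models that forbid these moves need a separate analysis.

## References

[1] R. Stern et al., "Multi-agent pathfinding: Definitions, variants, and benchmarks," *SoCS*, 2019.

[2] X. Zhong, J. Li, S. Koenig, and H. Ma, "Optimal and bounded-suboptimal multi-goal task assignment and path finding," *ICRA*, 2022, arXiv:2208.01222.

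[3] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," *FOCS*, 1984.

[4] T. Nakamigawa and T. Sakuma, "A structural characterization of cubic complexity in pebble motion," arXiv:2503.20550.

[5] J. Yu and D. Rus, "Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms," *WAFR*, 2014. Theorem numbers follow arXiv:1205.5263.

[6] L. McManamon and J. Yu, "Makespan bounds for synchronous pebble motion on graphs," arXiv:2611.05839.

[7] V. Auletta, A. Monti, M. Parente, and P. Persiano, "A linear-time algorithm for the feasibility of pebble motion on trees," *Algorithmica*, vol. 23, 1999.

[8] J. Yu and S. M. LaValle, "Multi-agent path planning and network flow," *WAFR*, 2012.

[9] K. Okumura, M. Machida, X. Défago, and Y. Tamura, "Priority inheritance with backtracking for iterative multi-agent path finding," *Artificial Intelligence*, vol. 310, 2022.

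[10] "Lifelong reachability in multi-agent path finding for all maps through empty vertex routing," arXiv:2612.44327.

[11] J. Yu and S. M. LaValle, "Structure and intractability of optimal multi-robot path planning on graphs," *AAAI*, 2013.

[12] C. Stein and J. Wein, "On the existence of schedules that are near-optimal for both makespan and total weighted completion time," *Operations Research Letters*, vol. 21, 1997.

[13] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," *Theory of Graphs: International Symposium*, 1967.
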